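# LIPSCHITZ-TYPE EQUILIBRIUM PROBLEMS AND MIXED VARIATIONAL INEQUALITIES: A SHARP LOG/LOGLOG LAW IN THE PLANE

Claude

*Autonomous unpublished manuscript*

We measure how far a Lipschitz-type equilibrium problem can be from a mixed variational inequality with a Lipschitz operator. On a compact convex subset of the plane, every monotone Lipschitz-type bifunction splits, to first order at the diagonal, into a potential (not necessarily convex) and an operator with modulus of continuity $O(t\log(1/t)/\log\log(1/t))$. This order is optimal. It is also the optimal local modulus for solutions of the planar divergence equation with bounded data. Finally, we construct a monotone Lipschitz-type bifunction on a compact convex subset of $\ell^2$ whose diagonal subdifferential is not the sum of a convex subdifferential and any single-valued operator.

Keywords: equilibrium problem, Lipschitz-type condition, mixed variational inequality, diagonal subdifferential, divergence equation.

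MSC2020: 47J20, 47H05, 35F05, 90C33.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. A bifunction $f:C\times C\to\mathbb R$ is called

- monotone if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;
- Lipschitz-type, with constants $\mu_1,\mu_2>0$, if for all $x,y,z\in C$
$$f(x,y)+f(y,z)\ge f(x,z)-\mu_1\|x-y\|^2-\mu_2\|y-z\|^2 .$$

The equilibrium problem asks for
$$x\in C\quad\text{with}\quad f(x,y)\ge0\ \text{ for all } y\in C. \tag{1}$$

The Lipschitz-type condition is due to Mastroeni [13] and underlies the extragradient method for (1) in [17]. Yu and Liou [19] avoid it by means of a linesearch. Their iteration uses a proximal step for $f$ and an element of the *diagonal subdifferential* $\partial_2f(x,x)$, that is, the subdifferential of $f(x,\cdot)$ at $x$.

The model for both kinds of method is the mixed variational inequality
$$f(x,y)=\langle Ax,y-x\rangle+g(y)-g(x),\qquad g\text{ convex}. \tag{2}$$
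It is Lipschitz-type when $A$ is Lipschitz, and its diagonal subdifferential is $A+\partial g$. In general, $u\in\partial_2f(x,x)$ exactly when $x$ solves (1) for the bifunction $f(x,y)-\langle u,y-x\rangle$. So the diagonal subdifferential records the solutions of all linear perturbations of the problem. This suggests a question:

*If $f$ is monotone and Lipschitz-type, can $\partial_2 f(x,x)$ be written as $Ax$ plus the subdifferential of a potential, and exactly how regular can $A$ be made?*

Maximal monotonicity of diagonal subdifferentials is studied in [7, 9]. Decompositions of monotone operators with a subdifferential part are studied in [1, 3]. These works do not relate the regularity of the remainder to the Lipschitz-type condition.

In the plane, the question leads to the equation $\operatorname{curl}A=\beta$ with bounded $\beta$, which becomes the divergence equation after a rotation. Potential theory gives a solution with modulus $t\log(1/t)$; see [20]. Lipschitz solutions need not exist [4, 14, 16], a fact dual to Ornstein's non-inequality [15]. The quantitative forms of that non-inequality in [10] have powers of the logarithm with exponent less than one. We know of no earlier determination of the exact order.

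In this paper we prove the following.

- For monotone Lipschitz-type bifunctions on compact convex planar sets, with the potential allowed to be nonconvex, the optimal modulus of $A$ is $t\log(1/t)/\log\log(1/t)$ (Theorems 3.1 and 3.2). The same order is optimal for the planar divergence equation.
- If these bifunctions are convex and subdifferentiable in the second variable, they can be approximated at scale $r$ by problems (2) with $g$ convex and $A$ Lipschitz. The optimal constant has order $\log(1/r)/\log\log(1/r)$ (Corollary 3.1 and Theorem 3.2).
- On a compact convex subset of $\ell^2$, an exact decomposition with convex $g$ can fail for every single-valued $A$ (Theorem 3.3).

Both examples satisfy the standing hypotheses of [19]. The gain over $t\log(1/t)$ comes from solving the linear equation in a nonlinear way, by a form of Blackwell's approachability strategy [2]. The planar example uses a product construction related to those of [6, 10]. The example in $\ell^2$ rests on the logarithmic growth of triangular truncation [12].

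## 2. Notations and Lemmas

The hypotheses of [19] are:

(f1) $f(x,x)=0$ for $x\in C$;

(f2) $f(y,p)\le 0$ for every solution $p$ of (1) and every $y\in C$;

(f3) $f$ is jointly sequentially weakly continuous;

(f4) $f(x,\cdot)$ is convex and subdifferentiable on $C$ for each $x\in C$.

Monotonicity implies (f2). On a compact set, (f3) is ordinary continuity.

Subdifferentials are taken relative to $C$. The Fréchet subdifferential $\hat\partial g(x)$ consists of those $v$ for which $g(y)\ge g(x)+\langle v,y-x\rangle-o(\|y-x\|)$ as $y\to x$ in $C$. For convex $g$ it equals $\partial g(x)$.

We also use the following notation.

- $K$ and $c$ are positive absolute constants, which may change from line to line.
- $\Theta(s)=\dfrac{e+\log s}{\log(e+\log s)}$ for $s\ge1$. This function is nondecreasing, and $t\,\Theta(1/t)$ is increasing on $(0,1]$.
- $\mathbb D(p,r)$ is an open disc, and $P_E$ is the metric projection onto $E$.
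- $\rho$ is a fixed smooth radial probability density supported in $\mathbb D(0,1)$, and $\rho_r=r^{-2}\rho(\cdot/r)$.
- For matrices, $M:N=\sum M_{ij}N_{ij}$ and $\|M\|^2=M:M$.
- For a continuous planar field $F$, we put $\operatorname{curl}F=\partial_1F_2-\partial_2F_1$ in the sense of distributions, and
$$\omega_F(x,y)=\int_0^1\langle F(x+s(y-x)),y-x\rangle\,ds .$$
If the curl is bounded, mollification shows that Green's formula holds on polygons.

**Lemma 2.1** ([11]). *An $L$-Lipschitz map from a subset of $\mathbb R^2$ to $\mathbb R^2$ has an $L$-Lipschitz extension to $\mathbb R^2$.*

**Lemma 2.2** (Hilbert's inequality, [8]). *The matrix with entries $1/(i-j)$ for $i\ne j$ and zero diagonal is a skew-symmetric operator on $\ell^2(\mathbb Z)$ of norm at most $\pi$.*

The next lemma combines the classical sewing argument (see [5]) with the planar case of Wolfe's theorem on flat cochains (see [18]).

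**Lemma 2.3.** *Let $a:\mathbb R^2\times\mathbb R^2\to\mathbb R$ be antisymmetric, with*
$$|a(x,y)+a(y,z)+a(z,x)|\le(\operatorname{diam}\{x,y,z\})^2 .$$
*Then there are an antisymmetric function $\omega$ and a function $\beta$ with $\|\beta\|_\infty\le K$ such that $|\omega(x,y)-a(x,y)|\le7\|x-y\|^2$ and $\omega(x,y)+\omega(y,z)+\omega(z,x)$ is the integral of $\beta$ over the oriented triangle $xyz$.*

*Proof.* Let $x=x_0,\dots,x_m=y$ be a partition of a segment of length $t$, with $m\ge2$. Some interior point satisfies $\|x_{i+1}-x_{i-1}\|\le2t/(m-1)$. Deleting it changes $\sum a(x_{i-1},x_i)$ by at most $4t^2/(m-1)^2$. Repeating the deletion shows that the sum is within $7t^2$ of $a(x,y)$.

Applying this to each piece, we see that refining a partition changes its sum by at most $7t$ times its mesh. Hence the sums converge to a limit $\omega(x,y)$ as the mesh tends to zero. The limit is antisymmetric, additive along lines, and within $7t^2$ of $a(x,y)$.

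For a convex polygon $P$, let $\nu(P)$ be the sum of $\omega$ over its positively oriented sides. Then $\nu$ is additive under subdivision, and $|\nu(P)|\le K(\operatorname{diam}P)^2$ when $P$ has at most seven sides. The ratios $\nu(Q)/|Q|$ over dyadic squares therefore form a bounded martingale. Its limit $\beta$ satisfies $\nu(Q)=\int_Q\beta$.

A dyadic grid of mesh $\varepsilon$ cuts a triangle $\Delta$ into full squares and $O(1/\varepsilon)$ other convex polygons with at most seven sides. Thus $\nu(\Delta)-\int_\Delta\beta=O(\varepsilon)$, and we let $\varepsilon\to0$. □

The key observation is that any *one* linear combination of the derivatives of a solution can be kept bounded.

**Lemma 2.4.** *Let $r>0$ and $q\ge1$. Let $b$ be smooth on $\mathbb R^2$, with $\|\nabla^kb\|\le(q/r)^k$ for $k=0,1,2$. For every symmetric matrix $M$ and every point $p$, there is a smooth field $V$ on $\mathbb D(p,r)$ with*
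$$\operatorname{curl}V=b,\qquad\|\nabla^kV\|\le Kr(q/r)^k\quad(k=0,1,2),\qquad|M:\nabla V|\le K\|M\| .$$

*Proof.* We may assume that $p=0$ and $r=1$, and we may rotate the axes.

Case 1. $\det M\le0$. Choose the axes so that $M_{11}=0$, and put
$$V(x)=\Big(-\int_0^{x_2}b(x_1,s)\,ds,\ 0\Big).$$
Then $\operatorname{curl}V=b$ and $M:\nabla V=-M_{12}b$. The bounds on $\nabla^kV$ are immediate.

Case 2. $\det M>0$. Changing the sign of $M$ if necessary, we may assume that $M=\operatorname{diag}(\alpha_1,\alpha_2)$ with $\alpha_1,\alpha_2>0$. Let $E$ be the logarithmic fundamental solution of $\alpha_1\partial_1^2+\alpha_2\partial_2^2$, and set
$$\Gamma_M=(-\alpha_2\partial_2E,\ \alpha_1\partial_1E)=\frac{\sqrt{\alpha_1\alpha_2}}{2\pi}\,\frac{(-x_2,x_1)}{\alpha_2x_1^2+\alpha_1x_2^2}.$$
Then $\operatorname{curl}\Gamma_M=\delta_0$ and $M:\nabla\Gamma_M=0$ as distributions. Polar coordinates give
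$$\int_{\mathbb D(0,R)}\|\Gamma_M\|=R, \tag{3}$$
whatever the values of $\alpha_1,\alpha_2$. Take $V=\Gamma_M*(\zeta b)$, where $\zeta$ is a fixed smooth function supported in $\mathbb D(0,2)$ and equal to $1$ on $\mathbb D(0,1)$. The bounds follow from (3) by letting the derivatives fall on $\zeta b$. □

The last lemma supplies test functions for the lower bound.

**Lemma 2.5.** *For $n\ge2$, put $\eta_n=(2n)^{-2n-1}$. There is a bounded function $Z_n$, supported in $[0,1]^2$, such that*

(i) $\|Z_n\|_1\ge n/2$;

(ii) $\|Z_n(\cdot-h)-Z_n\|_1\le K$ *whenever* $\|h\|\le2\eta_n$;

(iii) $\big|\int Z_n\operatorname{curl}F\big|\le K\sup_{[-1,2]^2}\|\nabla F\|$ *for every smooth field $F$.*

*Proof.* Put $N=2n$, $\lambda_k=N^{2k}$ and $\delta_k=N^{-2k-1}$, so that $\delta_n=\eta_n$. Let $\epsilon$ be the $1$-periodic function equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. Let $i(k)=1$ for odd $k$ and $i(k)=2$ for even $k$. Define
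$$\epsilon_k(x)=\epsilon(\lambda_kx_{i(k)}),\qquad m_0=\mathbf 1_{[0,1)^2},\qquad m_k=(1+\epsilon_k)m_{k-1},$$
$$Z_n=\sum_{k=1}^n(-1)^{k-1}\epsilon_km_{k-1}.$$

The function $m_k$ is constant on each square of the grid of mesh $1/(2\lambda_k)$, and $\epsilon_{k+1}$ has mean zero on each such square. Hence $m_k=2^k\mathbf 1_{S_k}$, where the sets $S_k$ decrease and $|S_k|=2^{-k}$. For $1\le k\le n$, on $S_{k-1}\setminus S_k$ we have
$$|Z_n|=\tfrac13\,|1-4(-2)^{k-1}|\ge2^{k-1}.$$
This set has measure $2^{-k}$, which proves (i).

A function $G$ that is constant on the squares of a grid of mesh $s$ satisfies
$$\|G(\cdot-h)-G\|_1\le K\|h\|s^{-1}\|G\|_1 .$$
Since $\|Z_n\|_1\le n$ and $\lambda_n\delta_n=1/N$, this proves (ii). It also shows that $\tilde m_k=m_k*\rho_{\delta_k}$ satisfies $\|\tilde m_k-m_k\|_1\le K/N$. Moreover, $\|\nabla^l\tilde m_k\|_1\le K\delta_k^{-l}$ for $l=1,2$.

Let $W$ be a $1$-periodic $C^{1,1}$ function with $W''=\epsilon$ almost everywhere. Put
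$$u=\sum_{k=1}^n\lambda_k^{-2}\,\tilde m_{k-1}\,W(\lambda_kx_{i(k)}).$$
This is a $C^{1,1}$ function supported in $(-1,2)^2$. Since $\lambda_k\delta_{k-1}=N$, we obtain
$$\Big\|\nabla^2u-\sum_{k=1}^n\epsilon_km_{k-1}\,e_{i(k)}\otimes e_{i(k)}\Big\|_1\le Kn/N\le K .$$
Also $\sum_k\epsilon_km_{k-1}=m_n-m_0$ has $L^1$ norm at most $2$. Hence $\Delta u$, $\partial_{12}u$ and $\partial_{11}u-\partial_{22}u-Z_n$ all have $L^1$ norm at most $K$. Now (iii) follows from the identity
$$\int(\partial_{11}u-\partial_{22}u)\operatorname{curl}F=\int\Delta u\,(\partial_1F_2+\partial_2F_1)-2\int\partial_{12}u\,\operatorname{div}F,$$
which is obtained by integration by parts. □

## 3. Main results

We begin by solving $\operatorname{curl}A=\beta$. We then deduce the decomposition of bifunctions and show that it is optimal. The example in $\ell^2$ comes last.

Let $\beta\in L^\infty(\mathbb R^2)$ with $\|\beta\|_\infty\le1$. Put
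$$r_1=1,\qquad q_j=2\sqrt j,\qquad r_{j+1}=r_j/q_j,\qquad\beta_j=\beta*(\rho_{r_{j+1}}-\rho_{r_j}).$$
Then $\|\nabla^k\beta_j\|\le K(q_j/r_j)^k$ for $k=0,1,2$.

Let $\Gamma_I$ be the kernel of Lemma 2.4 for the identity matrix. By the mean value property, $\Gamma_I*(\rho_{r_{j+1}}-\rho_{r_j})$ vanishes outside $\mathbb D(0,r_j)$. By (3), its $L^1$ norm is at most $4r_j$. Its convolution with $\beta$ is therefore a smooth field $U_j$ with
$$\operatorname{curl}U_j=\beta_j,\qquad\|U_j\|\le4r_j .$$

For each $j$, fix a smooth partition of unity $(\chi_p)_{p\in r_j\mathbb Z^2}$ with $\operatorname{supp}\chi_p\subset\mathbb D(p,r_j)$ and $\|\nabla^k\chi_p\|\le Kr_j^{-k}$ for $k\le3$. Each point lies in at most four of these discs.

**Construction 3.1.** *Step 1. Set $G_1=0$ and $j=1$.*

*Step 2. For each $p\in r_j\mathbb Z^2$, apply Lemma 2.4 with $r=r_j$, $q=q_j$ and $M=G_j(p)$ to a fixed multiple of $\beta_j$. After rescaling, this gives a field $V_p$ on $\mathbb D(p,r_j)$ with $\operatorname{curl}V_p=\beta_j$.*

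*Step 3. Define $\varphi_p$ on $\mathbb D(p,r_j)$ by $\nabla\varphi_p=V_p-U_j$ and $\varphi_p(p)=0$. Put*
$$A_j=U_j+\nabla\sum_p\chi_p\varphi_p=\sum_p\chi_pV_p+\sum_p\varphi_p\nabla\chi_p .$$

*Step 4. Let $G_{j+1}$ be the symmetric part of $\nabla(A_1+\dots+A_j)$. Increase $j$ by one and repeat from Step 2.*

**Proposition 3.1.** *We have $\operatorname{curl}A_j=\beta_j$ and $\|A_j\|\le Kr_j$. The field $A_1+\dots+A_j$ is $Kj$-Lipschitz.*

*Proof.* The first assertion is clear. The second follows from $\|V_p\|,\|\nabla\varphi_p\|\le Kr_j$ and $|\varphi_p|\le Kr_j^2$.

Since $\sum_p\nabla\chi_p=0$, differentiation gives $\nabla A_j=\sum_p\chi_p\nabla V_p+E_j$, where
$$E_j=\sum_p\big(V_p\otimes\nabla\chi_p+\nabla\chi_p\otimes V_p+\varphi_p\nabla^2\chi_p\big).$$
Consequently,
$$\|E_j\|\le K,\qquad\|\nabla A_j\|\le Kq_j,\qquad\|\nabla^2A_j\|\le Kq_j/r_{j+1}. \tag{4}$$
The bounds on $\nabla^kV$ in Lemma 2.4 do not depend on $M$. So the constants in (4) do not depend on the earlier steps.

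By (4), the Lipschitz constant of $G_j$ is at most $K\sum_{i<j}q_i/r_{i+1}\le Kq_j/r_j$. Thus $\|G_j(x)-G_j(p)\|\le Kq_j$ on $\mathbb D(p,r_j)$. Write $\gamma_j=\sup\|G_j\|$. On that disc, the choice of $V_p$ gives
$$G_j(x):\nabla V_p(x)\le G_j(p):\nabla V_p(x)+Kq_j^2\le K\gamma_j+Kq_j^2 .$$
Therefore $G_j:\nabla A_j\le K\gamma_j+Kq_j^2$ everywhere. Expanding $\|G_{j+1}\|^2$ and using $q_j^2=4j$, we get
$$\gamma_{j+1}^2\le\gamma_j^2+K_1\gamma_j+K_1j$$
with an absolute constant $K_1\ge1$. Induction now gives $\gamma_j\le K_1j$.

The antisymmetric part of $\nabla(A_1+\dots+A_j)$ is determined by the curl $\beta*(\rho_{r_{j+1}}-\rho_1)$, which is bounded by $2$. The Lipschitz bound follows. □

**Proposition 3.2.** *There is a continuous field $A$ on $\mathbb R^2$ with $\operatorname{curl}A=\beta$ such that*
$$\|Ax-Ay\|\le Kt\,\Theta(1/t)$$
*whenever $\|x\|,\|y\|\le1$ and $0<t=\|x-y\|\le1$.*

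*Proof.* The field $A_0(x)=\big(0,\int_0^{x_1}(\beta*\rho_1)(s,x_2)\,ds\big)$ has curl $\beta*\rho_1$ and is $K$-Lipschitz on the unit disc. Since $r_{j+1}\le r_j/2$, the series $A=\sum_{j\ge0}A_j$ converges uniformly. Its curl is $\beta$.

If $r_{j+1}<t\le r_j$, then Proposition 3.1 gives
$$\|Ax-Ay\|\le Kjt+K\sum_{i>j}r_i\le Kjt .$$
Finally, $\log(1/r_j)\sim\frac12j\log j$, so $j\le K\Theta(1/r_j)\le K\Theta(1/t)$. □

**Theorem 3.1.** *Let $C\subset\mathbb R^2$ be compact and convex, with diameter $D>0$. Let $f$ be Lipschitz-type and satisfy (f1). Suppose that for some $\kappa\ge\mu_1+\mu_2$,*
$$f(x,y)+f(y,x)\le\kappa\|x-y\|^2\qquad(x,y\in C), \tag{5}$$
*as is the case when $f$ is monotone. Then there are $g:C\to\mathbb R$ and $A:C\to\mathbb R^2$ such that, for $x,y\in C$ with $t=\|x-y\|>0$,*
$$\|Ax-Ay\|\le K\kappa\,t\,\Theta(D/t), \tag{6}$$
$$|f(x,y)-\langle Ax,y-x\rangle-g(y)+g(x)|\le K\kappa\,t^2\,\Theta(D/t). \tag{7}$$
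*If (f4) holds, then $\partial_2f(x,x)=Ax+\hat\partial g(x)$ for every $x\in C$. If $f$ is continuous, so is $g$.*

*Proof.* By translation and scaling, assume that $0\in C$ and $D=\kappa=1$. Define
$$a(x,y)=\tfrac12\big(f(P_Cx,P_Cy)-f(P_Cy,P_Cx)\big)\qquad(x,y\in\mathbb R^2).$$
The Lipschitz-type inequality with $z=x$, together with (5), gives $|f-a|\le\frac12\|x-y\|^2$ on $C\times C$. Since $P_C$ is nonexpansive, it follows that
$$a(x,y)+a(y,z)+a(z,x)\ge-\tfrac52(\operatorname{diam}\{x,y,z\})^2 .$$
Interchanging $x$ and $z$ gives the corresponding upper bound.

Lemma 2.3, applied to $\frac25a$ and rescaled, provides $\omega$ and $\beta$ with $\|\beta\|_\infty\le K$ and $|f-\omega|\le K\|x-y\|^2$ on $C\times C$. Proposition 3.2 provides a field $A$ with $\operatorname{curl}A=\beta$ that satisfies (6).

By Green's formula, $\omega-\omega_A$ sums to zero around every triangle. Hence
$$\omega(x,y)-\omega_A(x,y)=g(y)-g(x),\qquad\text{where } g=(\omega-\omega_A)(0,\cdot).$$
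By (6), $|\omega_A(x,y)-\langle Ax,y-x\rangle|\le Kt^2\Theta(1/t)$. This proves (7). The remaining assertions hold because the right side of (7) is $o(t)$. □

Pseudomonotonicity cannot replace (5). The bifunction $f(x,y)=\max\{y_1-x_1,\,2(y_1-x_1)\}$ is pseudomonotone and Lipschitz-type. But $f(x,y)+f(y,x)=|x_1-y_1|$, which is incompatible with (6) and (7) on a disc.

**Corollary 3.1.** *Assume the hypotheses of Theorem 3.1 and (f4). For $0<r\le D$ and $L=K\kappa\,\Theta(D/r)$, there are a convex function $g_r$ and an $L$-Lipschitz operator $A^r$ on $C$ with*
$$|f(x,y)-\langle A^rx,y-x\rangle-g_r(y)+g_r(x)|\le L(\|x-y\|^2+r^2). \tag{8}$$
*Every solution of (1), or of the mixed variational inequality for $(A^r,g_r)$, satisfies the inequalities of the other problem up to $2LDr$.*

*Proof.* With $\Lambda=K\kappa\Theta(D/r)$, the right sides of (6) and (7) are at most $\Lambda\max\{t,r\}$ and $\Lambda\max\{t,r\}^2$. So $A$ is $\Lambda$-Lipschitz on a maximal $r$-separated subset of $C$. Lemma 2.1 gives a $\Lambda$-Lipschitz map $F$ with $\|A-F\|\le2\Lambda r$ on $C$.

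Put $h=g+\Lambda\|\cdot\|^2$. For $u\in\partial_2f(x,x)$, inequality (7) yields
$$h(y)\ge h(x)+\langle u-Ax+2\Lambda x,y-x\rangle-\Lambda r^2\qquad(y\in C).$$
Thus the supremum $g_r$ of the affine minorants of $h$ satisfies $h-\Lambda r^2\le g_r\le h$. Take $A^r=F-2\Lambda I$, which is $3\Lambda$-Lipschitz. The left side of (8) is at most
$$\Lambda(t^2+r^2)+\Lambda t^2+\Lambda r^2+2\Lambda rt\le3\Lambda(t^2+r^2),$$
so $L=3\Lambda$ works. For the last assertion, apply (8) at $x$ and $x+(r/D)(y-x)$, and use convexity in the second variable. □

We next construct a bifunction for which these estimates are attained.

**Construction 3.2.** *Step 1. For $n\ge2$, put $b_n=(\operatorname{sign}Z_n)*\rho_{\eta_n}$ and*
$$F_n(x)=\Big(0,\ \int_{-\infty}^{x_1}\big[b_n(s,x_2)-b_n(s-2,x_2)\big]\,ds\Big).$$
*Let $L_n$ be the Lipschitz constant of $F_n$.*

*Step 2. Put $s_n=\eta_n^2$ and $p_n=(2^{-n},0)$, and let $D_n$ be the closure of $\mathbb D(p_n,4s_n)$. Define*
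$$T_n(x)=s_nF_n\Big(\frac{x-p_n}{s_n}\Big)+L_n(P_{D_n}x-p_n),\qquad T=I+\sum_{n\ge2}T_n .$$

*Step 3. On the closed unit disc $C$, define*
$$f(x,y)=\max_{z\in C}\Big\{\omega_T(x,z)+\langle Tz,y-z\rangle-\tfrac18\|x-z\|^2\Big\}.$$

**Proposition 3.3.** *The field $T$ is continuous, and $\beta=\operatorname{curl}T$ satisfies $\|\beta\|_\infty\le1$. The bifunction $f$ is monotone and Lipschitz-type, and satisfies (f1)–(f4). Moreover, $Tx\in\partial_2f(x,x)$ and*
$$\omega_T(x,y)-\tfrac18\|x-y\|^2\le f(x,y)\le\omega_T(x,y). \tag{9}$$

*Proof.* The function $b_n$ is supported in $(-\frac12,\frac32)^2$. Hence $F_n$ is smooth and supported in $\mathbb D(0,4)$. Also $|\operatorname{curl}F_n|\le1$ and $L_n\le K/\eta_n$.

It follows that $\|T_n\|\le K\eta_n$, so the series defining $T$ converges uniformly. Projections onto convex sets are gradients, and the discs $D_n$ are disjoint. Therefore $\|\beta\|_\infty\le1$.

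Inside $D_n$, the derivative of $T_n$ is $\nabla F_n+L_nI$. Outside $D_n$, it is $L_n\nabla P_{D_n}$. Both have positive semidefinite symmetric part, so the Lipschitz map $T_n$ is monotone. Thus $T$ is strongly monotone with modulus $1$. Together with Green's formula, this gives
$$\begin{aligned}\omega_T(x,z)+\langle Tz,y-z\rangle&\le\omega_T(x,z)+\omega_T(z,y)-\tfrac12\|y-z\|^2\\&\le\omega_T(x,y)+\tfrac12\|x-z\|\|y-z\|-\tfrac12\|y-z\|^2\\&\le\omega_T(x,y)+\tfrac18\|x-z\|^2 .\end{aligned}$$
This is the upper bound in (9). The choice $z=y$ gives the lower bound.

Now (9) implies (f1) and monotonicity. With Green's formula, it implies the Lipschitz-type inequality with $\mu_1=\mu_2=\frac38$. Conditions (f3) and (f4) hold because $f$ is the maximum over a compact set of a continuous function that is affine in $y$. The choice $z=x$ shows that $Tx\in\partial_2f(x,x)$. □

**Proposition 3.4.** *Let $f$ be as in Construction 3.2. There are $c,r_0>0$ with the following property. Let $0<r\le r_0$, and let $g$ and $A$ be continuous in the interior of $C$. If*
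$$\|Ax-Ay\|\le Lr,\qquad|f(x,y)-\langle Ax,y-x\rangle-g(y)+g(x)|\le Lr^2 \tag{10}$$
*whenever $\|x-y\|\le r$, then $L\ge c\,\Theta(1/r)$.*

*Proof.* Let $n$ be the largest integer with $r\le\eta_n^3=\eta_ns_n$. Since $r>\eta_{n+1}^3$, we have $\Theta(1/r)\le Kn$.

Put $Z(x)=s_n^{-2}Z_n((x-p_n)/s_n)$. The symmetry of $\rho$ and Lemma 2.5(i), (ii) give
$$\int Z\beta=\int Z_nb_n\ge\|Z_n\|_1-\|Z_n*\rho_{\eta_n}-Z_n\|_1\ge\frac n2-K. \tag{11}$$
By Lemma 2.5(ii), we also have
$$\|Z(\cdot-h)-Z\|_1\le K\qquad(\|h\|\le2r). \tag{12}$$

On $\mathbb D(0,\frac34)$, the field $F=A*\rho_r$ satisfies $\|\nabla F\|\le KL$ and $\|A-F\|\le Lr$. For $i=1,2$ and $x\in\mathbb D(0,\frac12)$, define
$$R_i(x)=(\omega_T-\omega_F)(x,x+re_i)-g(x+re_i)+g(x).$$
By (9) and (10), $|R_i|\le K(L+1)r^2$. Green's formula gives
$$\int_{x+[0,r]^2}(\beta-\operatorname{curl}F)=R_1(x)-R_1(x+re_2)+R_2(x+re_1)-R_2(x).$$

Multiply this identity by $r^{-2}Z(x)$ and integrate. On the right, move the translations onto $Z$. By (12), the result is at most $K(L+1)$. On the left, we obtain the average over $h\in[0,r]^2$ of
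$$\int Z(x)\big[\beta(x+h)-\operatorname{curl}F(x+h)\big]\,dx .$$
By (11), (12) and the rescaled form of Lemma 2.5(iii), each of these integrals is at least $n/2-K-KL$.

Hence $n\le K(L+1)$. If $r_0$ is small enough, this gives $L\ge cn\ge c\,\Theta(1/r)$. □

**Theorem 3.2.** *Let $C$, $f$ and $\beta$ be as in Construction 3.2 and Proposition 3.3. There are $c,r_0>0$ such that the following hold for all $0<r\le r_0$.*

(a) *If a convex function $g_r$ and an $L$-Lipschitz operator $A^r$ satisfy (8), then $L\ge c\,\Theta(1/r)$.*

(b) *If $g$ and $A$ are continuous on $C$ and $\partial_2f(x,x)\subset Ax+\hat\partial g(x)$ for all $x\in C$, then*
$$\sup_{\|x-y\|\le r}\|Ax-Ay\|\ge c\,r\,\Theta(1/r). \tag{13}$$

(c) *Inequality (13) holds for every continuous field $A$ on $C$ with $\operatorname{curl}A=\beta$ in the interior.*

*Proof.* In (a), condition (10) holds with $2L$ in place of $L$, so Proposition 3.4 applies.

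In (b), we have $(T-A)x\in\hat\partial g(x)$ for all $x$. The lower right Dini derivative of the continuous function $s\mapsto g(x+s(y-x))$ is therefore at least $\langle(T-A)(x+s(y-x)),y-x\rangle$. Hence $g(y)-g(x)\ge\omega_{T-A}(x,y)$. Interchanging $x$ and $y$ gives equality. In (c), the same equality holds for $g=\omega_{T-A}(0,\cdot)$, by Green's formula.

In both cases, let $\varpi$ denote the left side of (13). By (9), condition (10) holds with $L=\varpi/r+\frac18$. Proposition 3.4 gives (13), after decreasing $c$ and $r_0$. □

Rotating fields through a right angle turns curl into divergence. Thus Proposition 3.2 and Theorem 3.2(c) show that $t\,\Theta(1/t)$ is the optimal modulus, on a disc, for solutions of $\operatorname{div}u=\beta$ with bounded $\beta$.

Parts (a) and (b) persist on the unit ball of any Hilbert space of dimension at least two. To see this, compose $f$ with the orthogonal projection onto a plane, and restrict any decomposition to that plane.

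Our last result shows that, in infinite dimensions, requiring a convex potential can rule out every exact decomposition.

**Theorem 3.3.** *There are a compact convex set $C\subset\ell^2$ and a monotone Lipschitz-type bifunction $f$ satisfying (f1)–(f4) for which no convex function $g:C\to\mathbb R$ and no map $A:C\to\ell^2$ satisfy*
$$\partial_2f(x,x)\subset Ax+\partial g(x)\qquad\text{for all }x\in C. \tag{14}$$

*Proof.* Step 1. Fix $n\ge2$, and consider the Euclidean space whose coordinates are indexed by the binary words of lengths $1,\dots,n$. For a word $v$ of length $n$, let $x^v$ be the indicator of its nonempty prefixes. For shorter words, including the empty word, put $x^v=\frac12(x^{v0}+x^{v1})$. Let $\Sigma_n$ be the convex hull of these points. It lies in the ball of radius $\sqrt n$ about the origin.

Put $\Phi_i(x)=\max_{|v|=i}x_v$ for $1\le i\le n$. Each $\Phi_i$ is convex, and $\Phi=(\Phi_1,\dots,\Phi_n)$ is nonexpansive. On $\Sigma_n$ we have $1\ge\Phi_1\ge\dots\ge\Phi_n\ge0$.

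Set $\Phi_j=1$ for $-n<j\le0$, and $\Phi_j=0$ for $j\le-n$ or $j>n$. For $x\in\Sigma_n$ and $1\le i\le n$, define
$$\Psi_i(x)=\sum_{m\ge1}\frac{\Phi_{i-m}(x)-\Phi_{i+m}(x)}{m}=\sum_{j\ne i}\frac{\Phi_j(x)}{i-j}.$$
Every term of the first sum is nonnegative. Indeed, either $i+m>n$, or both indices lie in $(-n,n]$, where the sequence is nonincreasing. Therefore
$$f_n(x,y)=\langle\Psi(x),\Phi(y)-\Phi(x)\rangle$$
is convex in $y$ on the whole space. By Lemma 2.2, it is $\pi\sqrt{2n}$-Lipschitz in $y$. On $\Sigma_n$, the same lemma gives $f_n(x,y)=-f_n(y,x)$ and
$$\begin{aligned}f_n(x,y)+f_n(y,z)-f_n(x,z)&=\langle\Psi(y)-\Psi(x),\Phi(z)-\Phi(y)\rangle\\&\ge-\pi\|x-y\|\|y-z\| .\end{aligned}$$

Step 2. Let $|v|=k<n$ and $d=x^{v0}-x^v$. For $|s|\le1$, at the point $x^v+sd$ we have $\Phi_i=1$ for $1\le i\le k$, and $\Phi_{k+j}=2^{-j}(1+|s|)$ for $1\le j\le n-k$. In particular,
$$\Psi_{k+1}(x^v)\ge\tfrac34\sum_{m=1}^n\frac1m\ge\tfrac34\log n .$$
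It follows that $f_n(x^v,x^v+sd)\ge\frac38|s|\log n$. So $f_n(x^v,\cdot)$ has subgradients $u^+,u^-$ at $x^v$ with
$$\langle u^\pm,\pm d\rangle\ge\tfrac38\log n. \tag{15}$$

Step 3. For $l\ge1$, put $n_l=2^{8^l}$ and $\sigma_l=2^{-l}n_l^{-1/2}$. In the Hilbert sum of the corresponding spaces, define
$$C=\prod_l\sigma_l\Sigma_{n_l},\qquad f(x,y)=\sum_l\sigma_l^2f_{n_l}(x_l/\sigma_l,\,y_l/\sigma_l).$$
The $l$th factor lies in a ball of radius $2^{-l}$. Hence $C$ is compact and carries the product topology.

The $l$th term is bounded by $\sqrt2\pi4^{-l}$ on $C\times C$, and is $\sqrt2\pi2^{-l}$-Lipschitz in $y_l$ on the whole block. So $f$ is continuous, and any choice of subgradients in the blocks gives a subgradient of $f(x,\cdot)$. By Step 1, $f$ is monotone, is Lipschitz-type with $\mu_1=\mu_2=\pi/2$, and satisfies (f1)–(f4).

Step 4. Suppose that (14) holds. Then $g$ is subdifferentiable everywhere on $C$, so it is lower semicontinuous and bounded below. By Baire's theorem, it is bounded above on some nonempty relatively open subset of $C$.

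Fix a point $z$ of that subset. For all large $l$, the subset contains the slice obtained from $z$ by varying only the $l$th block. Thus the oscillations of $g$ on these slices are bounded by a number $R$ that does not depend on $l$.

Let $X^v$ be the point of such a slice whose $l$th block is $\sigma_lx^v$. Apply (14) to subgradients built from $u^+$ and $u^-$ in (15), and average the two subgradient inequalities. The terms containing $AX^v$ cancel, leaving
$$\tfrac12\big(g(X^{v0})+g(X^{v1})\big)\ge g(X^v)+\tfrac38\sigma_l^2\log n_l .$$
Iterating through the $n_l$ levels of the binary tree gives
$$R\ge\tfrac38\,n_l\sigma_l^2\log n_l=\tfrac38\,2^l\log2 .$$
This fails for large $l$. □

## 4. Conclusion

For monotone problems on compact convex planar sets, the worst-case gap between the Lipschitz-type condition and a mixed variational inequality with a Lipschitz operator is a factor of order $\log(1/t)/\log\log(1/t)$. This holds both for exact decompositions with a general potential and for approximate ones with a convex potential. We do not claim that the operators produced are monotone. In $\ell^2$, an exact decomposition with a convex potential may not exist at all.

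Two questions are not settled here. First, the proof of Lemma 2.4 does not cover indefinite matrices of rank at least three, so our upper bound is proved only in the plane. Second, we do not know whether the potential in Theorem 3.1 can be made convex, under (f4), without worsening (6).

## REFERENCES

[1] E. Asplund, *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math., **18**, Part 1 (1970), 1–9.

[2] D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math., **6** (1956), 1–8.

[3] J. Borwein and H. Wiersma, *Asplund decomposition of monotone operators*, SIAM J. Optim., **18** (2007), 946–960.

[4] J. Bourgain and H. Brezis, *On the equation div Y = f and application to control of phases*, J. Amer. Math. Soc., **16** (2003), 393–426.

[5] L. Broux and L. Zambotti, *The Sewing lemma for $0<\gamma\le1$*, arXiv:2110.06928.

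[6] S. Conti, D. Faraco and F. Maggi, *A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions*, Arch. Ration. Mech. Anal., **175** (2005), 287–300.

[7] N. Hadjisavvas and H. Khatibzadeh, *Maximal monotonicity of bifunctions*, Optimization, **59** (2010), 147–160.

[8] G.H. Hardy, J.E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[9] A.N. Iusem, *On the maximal monotonicity of diagonal subdifferential operators*, J. Convex Anal., **18** (2011), 489–503.

[10] K. Kazaniecki and M. Wojciechowski, *On Bernstein type quantitative estimates for Ornstein non-inequalities*, Rev. Mat. Iberoam., **40** (2024).

[11] M.D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math., **22** (1934), 77–108.

[12] S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math., **34** (1970), 43–68.

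[13] G. Mastroeni, *On auxiliary principle for equilibrium problems*, Publ. Dip. Mat. Univ. Pisa, **3** (2000), 1244–1258.

[14] C.T. McMullen, *Lipschitz maps and nets in Euclidean space*, Geom. Funct. Anal., **8** (1998), 304–314.

[15] D. Ornstein, *A non-inequality for differential operators in the $L_1$ norm*, Arch. Ration. Mech. Anal., **11** (1962), 40–49.

[16] D. Preiss, *Additional regularity for Lipschitz solutions of PDE*, J. Reine Angew. Math., **485** (1997), 197–207.

[17] T.D. Quoc, L.D. Muu and N.V. Hien, *Extragradient algorithms extended to equilibrium problems*, Optimization, **57** (2008), 749–776.

[18] H. Whitney, *Geometric Integration Theory*, Princeton University Press, 1957.

[19] Y. Yu and Y.-C. Liou, *Subgradient and hybrid algorithms for equilibrium problems and fixed point problems*.

[20] V.I. Yudovich, *Non-stationary flows of an ideal incompressible fluid*, Zh. Vychisl. Mat. Mat. Fiz., **3** (1963), 1032–1066.
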